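# How many bandwidths can be selected for local linear regression?

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine the cost of selecting a multivariate bandwidth from $n$ observations when the number $d$ of regressors is large. Cost is the expected average squared error at the design points in excess of twice that of the best bandwidth. It is taken in the worst case over all designs and bounded regression functions, with normal errors of known variance and with extremely small bandwidths excluded. For the usual local linear estimator with standard kernels, the minimax cost has exact order $k\log(n)/n$ when $d\ge4$ and $k\le n^{1-\kappa}$ for a fixed $\kappa>0$. Here $k=d$ for a diagonal bandwidth and $k=d^2$ for a full matrix. Our main result is that counting parameters gives the wrong answer once the kernel is Gaussian and the local slopes carry a small ridge penalty. For $d$ between a power of $\log n$ and $n$, the minimax cost of a full matrix is then $\min\{d^2/n,\sqrt{d/n}\}$, up to logarithmic factors. Mallows's $C_p$ attains the second bound without any rank or sparsity constraint, so it can select far more smoothing parameters than there are observations. Leave-one-out cross-validation can fail in the same range, even for a normal design.

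*Keywords:* Bandwidth matrix; Cross-validation; Diagonal bandwidth; Mallows's $C_p$; Minimax lower bound; Partial local regression; Random projection

## 1. Introduction

A multivariate kernel smoother may use one bandwidth, one for each regressor or a full matrix. Yang and Tschernig (1999) established the existence of an asymptotically optimal diagonal bandwidth for local linear regression and estimated it by a plug-in rule. They chose the diagonal form as a compromise between flexibility and simplicity, and they controlled the growth of their pilot fits with dimension by leaving out terms. Cross-validation was studied by Härdle and Marron (1985) and Li and Racine (2004), and Hall *et al.* (2007) showed that it smooths out irrelevant regressors. Conn and Li (2019) and Moriyama (2026) showed that a full matrix adapts to multi-index structure. These asymptotic results keep $d$ fixed. Finite sample bounds obtained by covering the set of matrices, as in Conn and Li (2019), pay for every entry and give no information when $d^2$ exceeds $n$.

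We ask how many smoothing parameters the data can support. For the usual local linear estimator, the answer justifies the compromise of Yang and Tschernig (1999). On every design not contained in a hyperplane, a selected diagonal bandwidth has risk within a factor $C\log n$ of the best one, whatever the dimension. For a full matrix the factor is $Cd\log n$. Neither factor can be improved when $d\ge4$ and the number of parameters is at most $n^{1-\kappa}$.

The answer changes if terms are left out of the local fit. We do this through a small ridge penalty, which removes the slope in each direction of infinite bandwidth. With a Gaussian kernel, a full matrix can then be selected with vanishing excess error until $d$ is nearly $n$. The minimax costs are as follows.

| Estimator | Bandwidth | Minimax cost | Range |
|---|---|---|---|
| Local linear | Diagonal | $d\log(n)/n$ | $4\le d\le n^{1-\kappa}$ |
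| Local linear | Full | $d^2\log(n)/n$ | $16\le d^2\le n^{1-\kappa}$ |
| Local linear | Full | $1$ | $\sqrt n\le d\le n$ |
| Ridged or local constant, Gaussian kernel | Full | $\min\{d^2/n,\sqrt{d/n}\}$, up to logarithms | $C\log^{12}n\le d\le n$ |

These are worst case costs over designs and bounded regression functions, with error measured at the design points and with known error variance. The lower bounds hold for all estimators, whether or not they are kernel smoothers. In the last row, parameter counting ceases to be correct at $d=n^{1/3}$.

Several tools are borrowed. Theorem 1 is an oracle inequality of a familiar type; see Li (1987), Baraud *et al.* (2014) and Bellec (2018). Its counting step follows Goldberg and Jerrum (1995). Ridging of local polynomials is due to Seifert and Gasser (1996). Arriaga and Vempala (2006) used random projection to bound the complexity of learning problems. Rates of the form $\sqrt{d/n}$ occur under norm constraints in matrix and metric learning (Srebro and Shraibman, 2005; Verma and Branson, 2015). In our setting the standardized distances may be as large as $n^2$, and the weight that a smoother gives to its own centre takes the place of such a constraint.

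Section 2 sets out the problem. Section 3 treats the usual estimator and Section 4 the ridged estimator. Section 5 compares selection criteria and extends the main upper bound to integrated squared error. Section 6 concludes, and the proofs are in Appendices A and B.

## 2. Background

Consider the model
$$Y_i=f(\mathbf x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $n\ge4$, $d\le n$ and the $\mathbf x_i\in R^d$ are fixed and need not be distinct. The errors are independent, with mean 0, variance 1 and $E\exp(t\epsilon_i)\le\exp(\nu t^2)$ for all $t$. The positive constants $c$ and $C$ depend only on $\nu$. We put $\ell=\log n$ and identify $f$ with its vector of values. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

For an inverse bandwidth matrix $W$, possibly singular, define
$$w_{ij}=\prod_{\alpha=1}^dK[\{W(\mathbf x_j-\mathbf x_i)\}_\alpha],\qquad a_{ij}=|W(\mathbf x_j-\mathbf x_i)|^2 .$$
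The kernel is either the Gaussian $K(u)=\exp(-u^2)$ or one of the polynomial kernels $(1-u^2)^r1(|u|<1)$, $r=0,1,2,3$. We compare three classes:

* the *scalar* class $W=h^{-1}I$, with $k=1$;
* the *diagonal* class $W=\operatorname{diag}(h_1^{-1},\dots,h_d^{-1})$, with $k=d$;
* the *full* class of $d\times d$ matrices, with $k=d^2$.

Infinite bandwidths are allowed. Each class is restricted only by
$$\max_{i,j}a_{ij}\le n^4, \tag{2.1}$$
which excludes bandwidths below $n^{-2}$ times the range of the data.

The local linear fit at $\mathbf x_i$ is $\phi(\mathbf x_i)$, where the affine function $\phi$ minimizes $\sum_jw_{ij}\{Y_j-\phi(\mathbf x_j)\}^2$. This value is unique because $w_{ii}=1$. Write the vector of fits as $S_WY$, and put
$$L(W)=n^{-1}|S_WY-f|^2,\qquad R(W)=EL(W),\qquad R^*=\inf_WR(W).$$

For normal errors, the *minimax cost* and the *minimax ratio* of a class are
$$\mathcal P=\sup_{\mathbf x}\inf_{\hat W}\sup_{\|f\|_\infty\le1}\{EL(\hat W)-2R^*\},\qquad \mathcal Q=\sup_{\mathbf x}\inf_{\hat W}\sup_{\|f\|_\infty\le n}\frac{EL(\hat W)}{R^*}.$$
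The infima are over all selectors. In $\mathcal Q$ the design must not lie in a hyperplane. For such a design, $S_W$ fixes a space of dimension $d+1$, and hence
$$R^*\ge n^{-1}\inf_W\|S_W\|_F^2\ge(d+1)/n. \tag{2.2}$$

## 3. Bandwidth selection

Define
$$\mathrm{CP}_\eta(W)=|Y-S_WY|^2+2\operatorname{tr}(S_W)+\eta\|S_W\|_F^2 .$$
Mallows's criterion is the case $\eta=0$. Let $\hat W_\eta$ be any selector that comes within 1 of the infimum of $\mathrm{CP}_\eta$ over the class.

**Theorem 1.** For each class, every design, every $f$ with $\|f\|_\infty\le n$ and $0<\eta\le\frac13$,
$$EL(\hat W_\eta)\le(1+3\eta)R^*+\frac{C\min(k\log n,\,n)}{\eta n}.$$

By inequality (2.2), for a design not contained in a hyperplane, the diagonal selector with $\eta=\frac13$ has risk at most $CR^*\log n$. With $\eta=1/\log n$ it satisfies
$$\limsup\, EL(\hat W_\eta)/R^*\le1\quad\text{whenever}\quad nR^*/(d\log^2n)\to\infty .$$
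Thus it is asymptotically optimal in any dimension, unless the best risk is already close to that of a correctly specified linear model. No smoothness is required.

**Theorem 2.** Consider the diagonal or the full class, with $d\ge4$ and normal errors. Let $1\le M\le n$, and let $N\ge16$ be an integer with $kN\log N\le n/4$. There are a design not contained in a hyperplane and a finite set $\mathcal F$ of functions bounded by $M$ such that
$$\max_{f\in\mathcal F}R^*\le C\Big\{\frac dn+\Big(\frac{kN\log N}{Mn}\Big)^2\Big\},$$
whereas every estimator $\tilde f$ satisfies
$$\max_{f\in\mathcal F}n^{-1}E|\tilde f-f|^2\ge\frac{ck\log N}{n}.$$

**Corollary 1.** Fix $\kappa>0$. Let $d\ge4$ and $k\le n^{1-\kappa}$, with $n$ sufficiently large. For the diagonal and the full class,
$$\mathcal P\asymp\frac{k\log n}{n},\qquad \mathcal Q\asymp\frac{k\log n}{d},$$
with constants depending only on $\kappa$. For the full class with $d^2\ge n$ and $n$ large, $\mathcal P\asymp1$.

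The designs in theorem 2 contain points of very high leverage in directions that receive infinite bandwidth. Their co-ordinates are polynomially large in $n$ for the polynomial kernels and exponentially large for the Gaussian kernel. This suggests leaving those directions out of the fit.

## 4. Partial local estimation

From now on the kernel is Gaussian. At $\mathbf x_i$, put $\pi_j=w_{ij}/\sum_{j'}w_{ij'}$ and $\mathbf u_j=W(\mathbf x_j-\mathbf x_i)$. The *ridged fit* is the value of $b_0$ at the minimum of
$$\sum_j\pi_j(Y_j-b_0-\mathbf b^{\mathrm T}\mathbf u_j)^2+\lambda|\mathbf b|^2,\qquad 1/\log n\le\lambda\le\infty. \tag{4.1}$$
Directions in the null space of $W$ do not enter this fit. The choice $\lambda=\infty$ gives the local constant estimator. If $\bar{\mathbf u}$ and $\Gamma$ are the mean and covariance matrix of the $\mathbf u_j$ under $\pi$, the weights of the fit are
$$s_j=\pi_j\{1-\bar{\mathbf u}^{\mathrm T}(\Gamma+\lambda I)^{-1}(\mathbf u_j-\bar{\mathbf u})\}. \tag{4.2}$$
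The symbols $S_W$, $L$, $R^*$ and $\mathcal P$ now refer to this estimator. We put
$$\Lambda=1+\ell/\lambda\le2\ell^2 .$$

A vanishing ridge does not affect the classical first-order theory. Take $d$ fixed, a smooth regression function, an interior point of a smooth random design and bandwidths of order $h=n^{-1/(d+4)}$. Then $\bar{\mathbf u}$ and the fitted $\mathbf b$ are $O_p(h)$, and $\Gamma$ has a non-singular limit. The ridge therefore changes the fit by $O_p(\lambda h^2)$. Its effect on bandwidth selection in high dimension is much larger.

**Theorem 3.** Theorem 1 remains true for the ridged estimator. Moreover, for every design and every $f$ with $\|f\|_\infty\le1$, Mallows's selector over the full class satisfies
$$E\Big\{L(\hat W_0)-\inf_WL(W)\Big\}\le C\Lambda^3\ell^4\sqrt{d/n}. \tag{4.3}$$

The comparison in inequality (4.3) is with the best matrix for the realized sample, and its leading constant is 1. The bound tends to 0 if $d=o(n/\log^{20}n)$, which allows almost $n^2$ smoothing parameters.

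Let $r_n=\min\{d^2/n,\sqrt{d/n}\}$.

**Theorem 4.** Let $d\ge4$ and let the errors be normal. There are a design and a finite set $\mathcal F$ of functions bounded by 1 such that, for the ridged estimator and the full class,
$$\max_{f\in\mathcal F}R^*\le C\Lambda^2d^{-1/2}r_n,$$
whereas every estimator $\tilde f$ satisfies $\max_{f\in\mathcal F}n^{-1}E|\tilde f-f|^2\ge cr_n/\ell^2$.

**Corollary 2.** For the ridged estimator, the full class and $C\log^{12}n\le d\le n$,
$$c\,r_n\log^{-2}n\le\mathcal P\le C\,r_n\log^{10}n .$$

Theorem 3 also gives dimension reduction without knowledge of the number of indices.

**Corollary 3.** Let $f(\mathbf x)=\phi(B\mathbf x)$, where $B$ is $d_0\times d$ with $d_0\le d$, and $\phi$ is bounded by 1 and has Lipschitz constant 1. Let $D=\max(1,\max_i|B\mathbf x_i|)$. Then Mallows's selector over the full class satisfies
$$EL(\hat W_0)\le C(d_0)\,\ell^{10}\big\{D^2n^{-2/(d_0+2)}+\sqrt{d/n}\big\}.$$

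## 5. Implementation

In the classical univariate theory, penalized residual sums of squares and cross-validation are asymptotically equivalent (Härdle *et al.*, 1988). They are not interchangeable here. Let $\hat f_{-i}$ be the fit at $\mathbf x_i$ when the term $j=i$ is deleted from expression (4.1), and put
$$\mathrm{CV}(W)=n^{-1}\sum_i(Y_i-\hat f_{-i})^2 .$$
For $\lambda=\infty$ this is the criterion of Weinberger and Tesauro (2007).

**Theorem 5.** Let the design be an independent sample from $N(0,I_d)$, independent of the errors. Suppose that $\|f\|_\infty\le1$ and that $f$ depends only on the first $\lfloor d/2\rfloor$ regressors. Let $n\to\infty$ through even values, with $d\le n$ and $d^2/(n\log n)\to\infty$. If $\hat W$ minimizes CV over the full class to within $o(1)$, then $L(\hat W)\to1$ in probability.

For example, let $d=n^{3/4}$ and $f(\mathbf x)=\sin(x_1)$. By corollary 3, the loss of Mallows's selector tends to 0. The cross-validated fit reproduces the noise at the design points.

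Sample splitting does work if the unit weight at the centre is retained. It needs no knowledge of the error variance, and it controls the integrated squared error. Let $(\mathbf X_i,Y_i)$, $i\le2n$, be an independent sample from
$$Y=f(\mathbf X)+g(\mathbf X)\epsilon,$$
where $|f|,|g|\le1$, $\epsilon$ is as in Section 2 and independent of $\mathbf X$, and the law $P_X$ has bounded support. Let $\tilde f_W(\mathbf x)$ be the ridged fit at $\mathbf x$ from the first $n$ observations and the artificial observation $(\mathbf x,0)$. Put $\mathrm{ISE}(W)=\int(\tilde f_W-f)^2\,\mathrm dP_X$, and let $W$ range over the matrices with $|W(\mathbf x-\mathbf x')|\le n^2$ on the support.

**Theorem 6.** If $\hat W$ minimizes $\sum_{i>n}\{Y_i-\tilde f_W(\mathbf X_i)\}^2$ to within 1, then
$$E\Big\{\mathrm{ISE}(\hat W)-\inf_W\mathrm{ISE}(W)\Big\}\le C\Lambda^4\ell^4\sqrt{d/n}.$$

## 6. Conclusion

In the range of corollary 1, each smoothing parameter of the usual local linear estimator has a worst case cost of order $\log(n)/n$. One bandwidth for each regressor therefore costs only a logarithmic factor more than the slopes that are already being fitted. A full matrix costs a further factor $d$. With a Gaussian kernel and a small ridge, its cost is at most $\sqrt{d/n}$ up to logarithms, and this order is sharp for $d\ge n^{1/3}$.

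The results have limits. The lower bounds use irregular designs, and the cost may be smaller for a given regular design. The logarithmic factors in corollary 2 do not match. Theorem 5 concerns the design points and makes no claim about integrated error. Finally, the criteria are not convex in $W$, and we have not addressed the computation of their minima.

## Appendix A

We use two published results.

(a) *Hanson–Wright inequality* (Rudelson and Vershynin, 2013). For any $n\times n$ matrix $A$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|\epsilon^{\mathrm T}A\epsilon-\operatorname{tr}A|\le C(\|A\|_F\sqrt t+\|A\|t).$$
Applied to $A^{\mathrm T}A$, it gives $|A\epsilon|\le C(\|A\|_F+\|A\|\sqrt t)$.

(b) *Warren's bound* (Warren, 1968; Alon, 1995). A family of $J\ge k$ real polynomials of degree at most $D\ge1$ in $k$ variables takes at most $(8eDJ/k)^k$ sign vectors in $\{-,0,+\}^J$.

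Fix $i$. Let $\Delta=\operatorname{diag}(w_{ij}^{1/2})_j$, let $Z$ have rows $(1,\mathbf x_j^{\mathrm T})$, and let $\Pi$ be the orthogonal projection onto the column space of $\Delta Z$. The $i$th row of the local linear smoother is $\mathbf s=\Delta\Pi e_i$. Hence
$$|\mathbf s|^2\le\Pi_{ii}=\max\Big\{\phi(\mathbf x_i)^2:\ \phi\text{ affine},\ \sum_jw_{ij}\phi(\mathbf x_j)^2\le1\Big\}\le1. \tag{A.1}$$

**Lemma 1.** The smoothers of each class have an $n^{-4}$-net in Frobenius norm with at most $\exp(Ck\ell)$ elements.

*Proof.* For the Gaussian kernel, move the $a_{ij}$ along a segment whose end points differ by at most $\delta$ in each entry. Then $\dot\Delta=J\Delta$, where $J$ is diagonal and $\|J\|\le\delta/2$, and
$$\dot\Pi=(I-\Pi)J\Pi+\Pi J(I-\Pi).$$
Thus $|\dot{\mathbf s}|\le2\delta$. The array $(a_{ij})$ is linear in $W^{\mathrm T}W$, so it lies in a space of dimension at most $k$. Its entries are at most $n^4$. A volume comparison gives an $n^{-6}$-net for these arrays in the maximum norm with at most $(1+2n^{10})^k$ elements.

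For a polynomial kernel, first classify $W$ by the signs of the $2dn^2$ affine functions $1\pm\{W(\mathbf x_j-\mathbf x_i)\}_\alpha$. On each cell, the set of points with positive weight in each window is fixed. Choose a basis of the affine functions on that set. By Cramer's rule, each entry of $S_W$ is a ratio of polynomials in $W$ of degree at most $6d(d+1)$, with positive denominator. The entries lie in $[-1,1]$ by inequality (A.1). Subdivide the cell by comparing each entry with every multiple of $n^{-5}$ in this interval. By (b) there are at most $\exp(Ck\ell)$ cells in all, and one smoother from each gives the net. $\square$

**Lemma 2.** For any $n\times n$ matrix $S$, put $\mathbf e=SY-f$ and
$$\Phi(S)=2(\epsilon^{\mathrm T}\mathbf e-\operatorname{tr}S)-\eta(|\mathbf e|^2+\|S\|_F^2).$$
Then $P\{\Phi(S)>Ct/\eta\}\le8e^{-t}$ for $t>0$.

*Proof.* Let $F=\|S\|_F$ and $\theta>0$. Let $Q$ project onto the left singular vectors of $S$ with singular values above $\theta$. Its rank is at most $F^2/\theta^2$, so $|\operatorname{tr}(QS)|\le F^2/\theta$. Put $S_0=(I-Q)S$ and $\mathbf b=(I-Q)(Sf-f)$. Then $\|S_0\|\le\theta$, $|\mathbf b|\le|\mathbf e|+|S_0\epsilon|$ and
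$$\epsilon^{\mathrm T}\mathbf e-\operatorname{tr}S=\epsilon^{\mathrm T}Q\mathbf e-\operatorname{tr}(QS)+(\epsilon^{\mathrm T}S_0\epsilon-\operatorname{tr}S_0)+\epsilon^{\mathrm T}\mathbf b .$$
With probability at least $1-8e^{-t}$, the following four bounds hold:
$$|Q\epsilon|\le C(F/\theta+\sqrt t),\qquad |S_0\epsilon|\le C(F+\theta\sqrt t),$$
$$\epsilon^{\mathrm T}S_0\epsilon-\operatorname{tr}S_0\le C(F\sqrt t+\theta t),\qquad \epsilon^{\mathrm T}\mathbf b\le C|\mathbf b|\sqrt t .$$
They give $\epsilon^{\mathrm T}\mathbf e-\operatorname{tr}S\le C_1\{(|\mathbf e|^2+F^2)/\theta+\theta t\}$. Take $\theta=2C_1/\eta$. $\square$

*Proof of theorem 1.* If $\|S-S'\|_F\le n^{-4}$ and both matrices have Frobenius norm at most $Cn$, then
$$|\Phi(S)-\Phi(S')|\le Cn^{-3}(1+|\epsilon|^2+|f|^2).$$
The right-hand side has bounded expectation. Lemmas 1 and 2 therefore give $E\sup_W\Phi(S_W)\le Ck\ell/\eta$. Completing squares also gives $\Phi(S)\le(|\epsilon|^2+n)/\eta$ for every $S$. Now
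$$\mathrm{CP}_\eta(W)-|\epsilon|^2=(1-\eta)nL(W)-\Phi(S_W).$$
For fixed $W$, the left-hand side has mean $nR(W)+\eta\|S_W\|_F^2\le(1+\eta)nR(W)$. Hence
$$(1-\eta)nEL(\hat W_\eta)\le(1+\eta)nR^*+1+C\min(k\ell,n)/\eta .$$
Finally, $(1+\eta)/(1-\eta)\le1+3\eta$. $\square$

*Proof of theorem 2.* Put $m=\lfloor d/4\rfloor$. Let $p=m$ for the full class and $p=1$ for the diagonal class, so that $ck\le mp\le k$. Put $\delta=1/n$ and $T=2\lfloor\frac12\log N\rfloor$, so that $\frac12\log N\le T\le\log N$.

*Step 1: the design.* Write a point as $(\mathbf v,\boldsymbol\xi,\boldsymbol\xi',\mathbf y)\in R^p\times R^m\times R^m\times R^m$, with any remaining co-ordinates equal to 0. There are $m$ blocks. A *site* in block $\alpha$ is a group of points with common $(\mathbf v,\boldsymbol\xi,\boldsymbol\xi')$, half of them with $\mathbf y=ze_\alpha$ and half with $\mathbf y=-ze_\alpha$. Its *mass* is the sum of $y_\alpha^2$ over its points. On the site $f=\theta y_\alpha$, and we call $\theta$ its *slope*.

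The functions in $\mathcal F$ are indexed by $\omega\in\{1,\dots,N\}^{m\times p}$. Block $\alpha$ has the following sites.

| Site | $(\mathbf v,\boldsymbol\xi,\boldsymbol\xi')$ | Points | $z$ | Slope |
|---|---|---|---|---|
| Anchor | $(0,0,-N\delta e_\alpha)$ | $2\lfloor n/(8m)\rfloor$ | $M$ | 1 |
| Test $(\mu,t)$, $\mu\le p$, $t\le N$ | $(e_\mu,t\delta e_\alpha,-t\delta e_\alpha)$ | $T$ | 1 | $1(t=\omega_{\alpha\mu})$ |
| First switch | $(0,be_\alpha,0)$ | 2 | $\sqrt{G/2}$ | 0 |
| Second switch | $(0,0,be_\alpha)$ | 2 | $\sqrt{G/2}$ | 0 |

Let $A$ be the mass of an anchor and let $U=pNT$ be the total mass of the tests in a block. Then $A\ge M^2n/(8m)$ and $U\le2A$. Take $b=1$ for a polynomial kernel and $b=1+n\log(A^2)$ for the Gaussian kernel. With $G=A^2/K(b-\delta/2)$, both cases give
$$GK(b)\le1,\qquad GK(b-\delta/2)=A^2. \tag{A.2}$$

Add the point $\delta e$ for each co-ordinate vector $e$ outside the $\mathbf y$-directions, and put all remaining observations at the origin. Set $f=0$ at these points. The blocks use at most $n/2+d$ observations, so this is possible, and the design is not contained in a hyperplane.

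*Step 2: the bandwidth.* For the full class, let $W$ send a point to
$$(\boldsymbol\xi-\delta\omega\mathbf v,\ \boldsymbol\xi'+\delta\omega\mathbf v),$$
padded with zeros. For the diagonal class, let $W$ multiply $\xi_\alpha$ by $b/(b-\delta\omega_{\alpha1})$, multiply $\xi'_\alpha$ by $b/(b+\delta\omega_{\alpha1})$, and annihilate the other co-ordinates. Condition (2.1) holds because $b\le1+6n\ell$ and $n\ge700$.

Every point other than a switch has at most $2m$ non-zero transformed co-ordinates. Each is bounded in absolute value by $2N\delta\le2/(11d)$. All weights between such points therefore lie in $[\frac12,1]$.

Call a test *active* if its slope is 1. Within a block, the weight from the anchor or an active test to either switch is at most $K(b)$. From an inactive test, the weight to one switch is at least $K(b-\delta/2)/2$. This is the first switch if $t>\omega_{\alpha\mu}$ and the second if $t<\omega_{\alpha\mu}$.

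*Step 3: its risk.* The weights do not depend on $\mathbf y$. In each window, $y_1,\dots,y_m$ are therefore orthogonal to each other and to all the other regressors. The fit at a point of block $\alpha$ is the sum of the local linear fit on the other regressors and $y_\alpha\hat\theta$, where
$$\hat\theta=\sum_jw_{ij}y_{j\alpha}Y_j\Big/\sum_jw_{ij}y_{j\alpha}^2 .$$
At points with $\mathbf y=0$ only the first part is present.

The first part has mean 0, since $f$ is odd in $\mathbf y$. By inequality (A.1), its variance at a point other than a switch is at most twice the leverage of that point in the unweighted regression on all such points. At a switch it is at most 1. These variances sum to at most $2(d+1)+4m$.

The mean of $\hat\theta$ is the average of the slopes in the block, with weights equal to kernel weight times mass. Its variance is at most the reciprocal of the total weighted mass. By expression (A.2), there are three cases.

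* At the anchor or an active test, the total weighted mass is at least $A/2$, of which at most $U+2$ has slope 0. The mean squared error of $\hat\theta$ is at most $4(U+2)^2/A^2+2/A$. These sites have total mass at most $3A$.
* At an inactive test, the total is at least $A^2/2$, of which at most $3A$ has slope 1. The mean squared error is at most $38/A^2$.
* At a switch, the total is at least $G\ge A^2$. The mean squared error is at most $9A^2/G^2+1/G\le10/G$.

Multiplying by the masses and summing gives $nR(W)\le C(d+mU^2/A)$. Since $mU\le kN\log N$, this proves the first assertion.

*Step 4: the lower bound.* Give $\omega$ the uniform distribution. Its $mp$ entries affect disjoint groups of observations. Within a group, the $N$ possible mean vectors are orthogonal and have squared length $T$. The mutual information between an entry and the data is thus at most $T/2$. By Fano's inequality, every guess of that entry is wrong with probability at least
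$$1-(T/2+\log2)/\log N\ge\tfrac14 .$$
An estimate with squared error below $T/2$ on the group identifies the entry. Each group therefore contributes at least $T/8$ to the Bayes risk. $\square$

*Proof of corollary 1.* The upper bounds follow from theorem 1 with $\eta=\frac13$ and inequality (2.2). For the lower bounds take $N=\lfloor(n/k)^{1/4}\rfloor$ in theorem 2. With $M=1$ we have $R^*\le Ck/n$, and so
$$\mathcal P\ge(c\log N-C)k/n. \tag{A.3}$$
With $M=n$ we have $R^*\le Cd/n$, which gives the bound for $\mathcal Q$. If $d^2\ge n$, use inequality (A.3) for a design in the first $\lfloor\sqrt{n/C_0}\rfloor$ co-ordinates, with $C_0$ a sufficiently large constant. $\square$

## Appendix B

Fix $i$ and write $a_j=a_{ij}$. Since $w_{ii}=1$, we have $\pi_j\le\exp(-a_j)$. Splitting the sum at $a_j=2\ell$ gives
$$\sum_j\pi_j(\ell+a_j)^t\le C\ell^t,\qquad0\le t\le4. \tag{B.1}$$
This bound uses the weight at the centre and can fail when that weight is deleted.

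Equation (4.2) gives $\sum_js_j=1$ and $\sum_js_j\mathbf u_j=\lambda(\Gamma+\lambda I)^{-1}\bar{\mathbf u}$. It follows that
$$\frac{s_j}{\pi_j}+\frac1\lambda\mathbf u_j^{\mathrm T}\sum_{j'}s_{j'}\mathbf u_{j'}\quad\text{does not depend on }j. \tag{B.2}$$
In the next two lemmas we allow rectangular matrices $W$.

**Lemma 3.** The ridged weights satisfy
$$|s_j|\le C\Lambda\pi_j(1+a_j/\ell)^{1/2},\qquad\sum_j|s_j|\le C\Lambda. \tag{B.3}$$
Suppose that two matrices satisfy $|a'_{jj'}-a_{jj'}|\le\delta(1+a_{jj'})$ for all pairs, where $\delta\le\frac12$. Then
$$\sum_j|s'_j-s_j|\le C\Lambda^3\ell\,\delta. \tag{B.4}$$

*Proof.* By inequality (B.1), $|\bar{\mathbf u}|^2\le C\ell$. Equation (4.2) then gives expression (B.3).

Put $\psi_j=\sqrt{\pi_j}$ and
$$H_{jj'}=\psi_j\psi_{j'}\mathbf u_j^{\mathrm T}\mathbf u_{j'}=\tfrac12\psi_j\psi_{j'}(a_j+a_{j'}-a_{jj'}),\qquad Q=(I+H/\lambda)^{-1}.$$
Statement (B.2) is equivalent to
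$$s_j=\psi_j(Q\psi)_j/(\psi^{\mathrm T}Q\psi). \tag{B.5}$$
Here $|\psi|=1$, $H$ is non-negative definite and $\operatorname{tr}H\le C\ell$. Thus $\|Q\|\le1$ and $\psi^{\mathrm T}Q\psi\ge c/\Lambda$.

Move along the segment from $W^{\mathrm T}W$ to $W'^{\mathrm T}W'$. At every point of it, $|\dot a_{jj'}|\le2\delta(1+a_{jj'})$ and $a_{jj'}\le2a_j+2a_{j'}$. Hence
$$|\dot\psi_j|\le C\delta\psi_j(\ell+a_j),\qquad|\dot H_{jj'}|\le C\delta\psi_j\psi_{j'}(\ell+a_j+a_{j'})^2 .$$
By inequality (B.1), $|\dot\psi|\le C\delta\ell$ and $\|\dot H\|_F\le C\delta\ell^2$. Therefore $\|\dot Q\|\le C\delta\ell\Lambda$.

By the Cauchy–Schwarz inequality, the numerators in equation (B.5) have absolute sum at most 1, and their derivatives have absolute sum at most $C\delta\ell\Lambda$. The derivative of the denominator obeys the latter bound too. The quotient rule gives $\sum_j|\dot s_j|\le C\delta\ell\Lambda^3$. $\square$

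**Lemma 4.** Take at most $2n$ points in $R^d$, and let $1/(2n)\le\delta\le\frac12$. There is a set $\mathcal N(\delta)$ of matrices with
$$\log|\mathcal N(\delta)|\le Cd\ell^2/\delta^2$$
such that, for every $W$ satisfying condition (2.1) on these points, some $W'\in\mathcal N(\delta)$ has $|a'_{ij}-a_{ij}|\le\delta(1+a_{ij})$ for all pairs.

*Proof.* By the lemma of Johnson and Lindenstrauss (1984), there is a linear map $J$ into $R^q$, with $q=\lceil C\ell/\delta^2\rceil$, that preserves all squared distances between the $W\mathbf x_i$ up to a factor $1\pm\delta/2$.

Give the $q\times d$ matrices the seminorm $\max_{i,j}|A(\mathbf x_i-\mathbf x_j)|$. Then $JW$ lies in the ball of radius $2n^2$. This ball has a $(\delta/8)$-net with at most $(1+32n^2/\delta)^{qd}$ elements. Replacing $JW$ by its nearest net point changes each squared distance by at most $\delta(1+a_{ij})/2$. $\square$

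*Proof of theorem 3.* By lemma 3, the Gaussian part of lemma 1 applies to the ridged estimator with mesh $n^{-C}$. Also $\|S_W\|_F\le C\Lambda\sqrt n\le Cn$. The proof of theorem 1 therefore applies.

For inequality (4.3), define the linear functional
$$\zeta(A)=\epsilon^{\mathrm T}Af+\epsilon^{\mathrm T}A\epsilon-\operatorname{tr}A .$$
Since $\mathrm{CP}_0(W)=|\epsilon|^2+2\epsilon^{\mathrm T}f+nL(W)-2\zeta(S_W)$, we have
$$n\{L(\hat W_0)-\inf_WL(W)\}\le1+4\sup_W|\zeta(S_W)|. \tag{B.6}$$

Let $\mathcal E$ be the event $\max_i|\epsilon_i|\le C\sqrt\ell$, with $C$ chosen so that its probability is at least $1-n^{-2}$. Suppose that every row of $A$ has absolute sum at most $\rho$. On $\mathcal E$ we have $|\zeta(A)|\le Cn\rho\ell$. We claim that
$$P\{|\zeta(A)|>C\rho\ell\sqrt{nt},\ \mathcal E\}\le Ce^{-t},\qquad t\ge1. \tag{B.7}$$
For $t>n$ this follows from the preceding bound. For $t\le n$ we treat the parts of $\zeta(A)$ separately.

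* The linear term is sub-Gaussian, with $|Af|\le\rho\sqrt n$.
* The diagonal term $\sum_iA_{ii}(\epsilon_i^2-1)$ is controlled by (a).
* The strictly lower triangular term is $\sum_i\epsilon_i\sum_{j<i}A_{ij}\epsilon_j$. Truncating each inner sum at $\pm C\rho\sqrt\ell$ changes nothing on $\mathcal E$. It produces a martingale with conditionally sub-Gaussian increments, which exceeds $C\rho\sqrt{n\ell t}$ in absolute value with probability at most $2e^{-t}$.
* The strictly upper triangular term is handled by reversing the order of the observations.

This proves inequality (B.7).

Let $\bar q=\lceil\log_2n\rceil$. Given $W$, let $S^{(q)}$ be the smoother of its approximation in $\mathcal N(2^{-q})$, for $1\le q\le\bar q$, and put $S^{(0)}=0$. By lemma 3, the rows of $S^{(q)}-S^{(q-1)}$ have absolute sums at most $C\Lambda^3\ell2^{-q}$. By lemma 4, there are at most $\exp(Cd\ell^24^q)$ such differences.

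Apply inequality (B.7) to each difference with $t=C'd\ell^24^q$, where $C'$ is large. With probability at least $1-2n^{-2}$,
$$|\zeta(S^{(q)}-S^{(q-1)})|\le C\Lambda^3\ell^3\sqrt{nd}\qquad\text{for all }W\text{ and }q,$$
and $|\zeta(S_W-S^{(\bar q)})|\le C\Lambda^3\ell^2$. Summing over $q$ gives $\sup_W|\zeta(S_W)|\le C\Lambda^3\ell^4\sqrt{nd}$.

On the remaining event, use $\sup_W|\zeta(S_W)|\le C\Lambda n(1+\max_i\epsilon_i^2)$. By the Cauchy–Schwarz inequality, its contribution to the expectation is at most $C\Lambda\ell$. Inequality (B.6) completes the proof. $\square$

*Proof of theorem 4.* Put $p=\lfloor d/3\rfloor$ and $m=\min\{p,\lfloor\sqrt{n/(3p)}\rfloor\}$, so that $mp/n\asymp r_n$. Define
$$\tau=1+\tfrac14\log p,\qquad\varepsilon=m^{-1/2},\qquad\beta=\frac{\varepsilon}{2\tau},\qquad\gamma_0=\tanh\varepsilon,$$
$$\chi=\frac{\tau(1-\gamma_0^2)}{\lambda},\qquad\gamma=\frac{\gamma_0+\chi\beta}{1+\chi}.$$
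Then $\beta\le\gamma\le\gamma_0\le\varepsilon$.

*Step 1: the design and the lower bound.* Write a point as $(\mathbf v,\boldsymbol\xi,z)\in R^p\times R^m\times R$, and let $\omega\in\{-1,1\}^{m\times p}$. Block $\alpha\le m$ has two anchors, each consisting of $pm$ observations, at $(0,\pm e_\alpha,\alpha)$. There $f=\pm1$. For each $\mu\le p$ it also has a test, consisting of $m$ observations at $(e_\mu,0,\alpha)$. There $f=\gamma\omega_{\alpha\mu}$. This uses $3pm^2\le n$ observations. The rest are at the origin, with $f=0$.

Under the uniform distribution for $\omega$, each test gives a normal two-point problem with means $\pm\gamma\sqrt m$ and unit variance. Since $m\gamma^2\le1$, its Bayes risk is at least $cm\gamma^2\ge c/\ell^2$. Summing over the $mp$ tests proves the second assertion.

*Step 2: the bandwidth.* Choose $W$ so that
$$|W(\mathbf v,\boldsymbol\xi,z)|^2=\tfrac12(\log p)|\mathbf v|^2+\tau|\boldsymbol\xi+\beta\omega\mathbf v|^2+10\ell z^2 .$$
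It satisfies condition (2.1). By expression (B.3), observations with a different value of $z$ contribute at most $C\Lambda n^{-4}$ to $\sum_j|s_j|$. Within a block, $a_j\le C\ell$, and so $|s_j|\le C\Lambda\pi_j$.

The kernel weight between two distinct tests of a block is at most $1/p$, as is the weight between its two anchors. The weights from test $\mu$ to the two anchors are
$$w\exp(\pm\varepsilon\omega_{\alpha\mu}),\qquad w=p^{-1/2}\exp\{-\tau-1/(4\tau)\}\asymp p^{-3/4}.$$

*Step 3: risk at an anchor.* The observations outside that anchor have total absolute weight $\sum|s_j|\le C\Lambda p^{-3/4}$. The mean squared error is therefore at most
$$C\Lambda^2\{p^{-3/2}+(pm)^{-1}\}\le C\Lambda^2/(m\sqrt p).$$

*Step 4: risk at a test.* Write $\sigma=\omega_{\alpha\mu}$. The anchors have total kernel weight at least $cmp^{1/4}$, and the tests of the block have total at most $2m$. Let $\varpi$ and $\rho$ be the sums of $\pi_j$ and of $|s_j|$ over all observations outside the two anchors. Then
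$$\varpi+\rho\le C\Lambda p^{-1/4}.$$

Let $\pi_\pm$ and $s_\pm$ be the totals over the anchors, and put $\theta=s_+-s_-$. We have $\pi_\pm=(1-\varpi)(1\pm\gamma_0\sigma)/2$ and $|s_++s_--1|\le\rho$. The function $\phi=(\boldsymbol\xi+\beta\omega\mathbf v)_\alpha$ equals $\pm1$ at these anchors and is bounded in absolute value by $\beta$ at all other observations. Subtracting expression (B.2) at the two anchors gives
$$\theta-(s_++s_-)\gamma_0\sigma+(1-\varpi)\chi\Big\{\sum_js_j\phi(\mathbf x_j)-\beta\sigma\Big\}=0 .$$
Since $|\sum_js_j\phi(\mathbf x_j)-\theta|\le\beta\rho$, it follows that
$$\Big|\theta-\sigma\,\frac{\gamma_0+(1-\varpi)\chi\beta}{1+(1-\varpi)\chi}\Big|\le\varepsilon\rho .$$
The fraction differs from $\gamma$ by at most $\varepsilon\varpi$. The mean of the fit differs from $\theta$ by at most $\gamma\rho+C\Lambda n^{-4}$. The bias is thus at most $C\Lambda\varepsilon p^{-1/4}$. Observations at the same location have equal weights, so the variance is at most $C\Lambda^2\{(pm)^{-1}+p^{-1/2}m^{-1}\}$. The mean squared error is again at most $C\Lambda^2/(m\sqrt p)$.

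The observations at the origin contribute at most $C\Lambda^2$ in total. Hence $nR(W)\le C\Lambda^2m\sqrt p$, which is the first assertion. $\square$

Corollary 2 follows from theorems 3 and 4 and the bound $\Lambda\le2\ell^2$.

*Proof of corollary 3.* Take $W=B/h$, padded with zero rows, where $h=Dn^{-1/(d_0+2)}$. By expressions (B.1) and (B.3), the bias at $\mathbf x_i$ is at most $C\Lambda h\sqrt\ell$ and the variance is at most $C\Lambda^2/\sum_jw_{ij}$.

Partition the ball of radius $D$ in $R^{d_0}$ into at most $C(d_0)(D/h)^{d_0}$ cells of diameter at most $h$. Each cell contributes at most $e$ to $\sum_i(\sum_jw_{ij})^{-1}$. Thus $R^*\le C(d_0)\Lambda^2\ell D^2n^{-2/(d_0+2)}$, and theorem 3 applies. $\square$

*Proof of theorem 5.* Sort the responses and pair consecutive ones. Let $i'$ be the partner of $i$. Then
$$\sum_i(Y_i-Y_{i'})^2\le2(\max_iY_i-\min_iY_i)^2=O_p(\ell). \tag{B.8}$$
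We construct a metric in which $i'$ is the nearest neighbour of $i$, for every $i$.

Let $Z_i$ consist of the last $q=\lceil d/2\rceil$ regressors. These vectors are independent of the pairing. Put $D_{ij}=(Z_i-Z_j)/\sqrt2$ and
$$V=I-\theta\sum_{\text{pairs }\{t,t'\}}(D_{tt'}D_{tt'}^{\mathrm T}-I).$$
With probability at least $1-2e^{-q}$, the sum has operator norm at most $C_1\sqrt{nq}$ (Vershynin, 2018, theorem 4.6.1). Choose $\theta=(2C_1\sqrt{nq})^{-1}$.

Let $V^{ij}$ be $V$ with the terms for the pairs containing $i$ or $j$ omitted. It is independent of $D_{ij}$. Use the same norm bound, inequality (a) for normal vectors and a union bound. With probability tending to 1, the eigenvalues of $V$ and of all the $V^{ij}$ lie in $[\frac12,\frac32]$ and, uniformly in the indices,
$$Z_i^{\mathrm T}Z_j=q\,1(i=j)+O(\sqrt{q\ell}),$$
$$D_{ij}^{\mathrm T}V^{ij}D_{ij}=\operatorname{tr}V^{ij}+O(\sqrt{q\ell})=\operatorname{tr}V+O(\sqrt{q\ell}),\qquad i\ne j .$$

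If $j=i'$, one term was omitted, and $(D_{ij}^{\mathrm T}D_{ii'})^2=q^2\{1+o(1)\}$. Otherwise two terms were omitted, and each corresponding square is $q^2\{1+o(1)\}/4$. Hence, uniformly in $i$ and $j\ne i,i'$,
$$D_{ij}^{\mathrm T}VD_{ij}-D_{ii'}^{\mathrm T}VD_{ii'}=\theta q^2\{\tfrac12+o(1)\}+O(\sqrt{q\ell}).$$
The assumption on $d$ gives $\theta q^2/\sqrt{q\ell}\to\infty$ and $q/\ell\to\infty$. This gap therefore eventually exceeds $5\ell$.

Let $W$ act as $V^{1/2}$ on the last $q$ co-ordinates and as 0 on the others. Then $a_{ij}\le Cq$, so condition (2.1) holds. The fit $\hat f_{-i}$ has the form (4.2), with renormalized $\pi_j$ and a ridge parameter of at least $\lambda$. Its weights outside $i'$ have absolute sum at most $Cn^{-4}(1+q\ell)$. By expression (B.8), $\mathrm{CV}(W)\to0$ in probability, and so does $\mathrm{CV}(\hat W)$.

Adding a term to a criterion cannot increase the value of that term at the minimum. Therefore $n^{-1}|Y-S_{\hat W}Y|^2\le\mathrm{CV}(\hat W)\to0$, and
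$$L(\hat W)=n^{-1}|\epsilon-(Y-S_{\hat W}Y)|^2\to1$$
in probability. $\square$

*Proof of theorem 6.* Condition on the first $n$ observations and symmetrize. The expected excess error is at most
$$\frac1n+\frac4nE\sup_W\Big|\sum_{i>n}\sigma_i\{Y_i-\tilde f_W(\mathbf X_i)\}^2\Big|,$$
where the $\sigma_i$ are independent random signs.

Now condition on all the observations, and put $M=1+\max_i|Y_i|$. Apply lemma 4 to the $2n$ design points. By lemma 3, each squared residual is at most $C\Lambda^2M^2$. It changes by at most $C\Lambda^4\ell M^22^{-q}$ when $W$ is replaced by its approximation in $\mathcal N(2^{-q})$.

Use the same chain as in the proof of theorem 3. By Hoeffding's inequality, the expected maximum at level $q$ is at most
$$C\Lambda^4\ell M^22^{-q}\sqrt{nd\ell^24^q}=C\Lambda^4\ell^2M^2\sqrt{nd}.$$
There are at most $C\ell$ levels, and the final remainder is at most $C\Lambda^4\ell M^2$. Since $EM^2\le C\ell$, the result follows. $\square$
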